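\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Natural but Not Sustainable: Monopoly in White Space Information Markets with Random Additive Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an information market for TV white space, a database becomes more useful as it gains subscribers, because it knows which channels they use. We ask whether this externality lets any database hold the market against entry. We consider $n$ users and $K\ge2$ channels, with reciprocal interference losses that are additive and equal on all channels. Databases may select their customers and set personal prices. A single database is then always efficient. Our main result concerns fixed $K$ and i.i.d.\ losses that are bounded and non-constant. With probability tending to one, no prices deter entry without an outside subsidy, whatever the number of databases. The least total user payoff that deters entry, divided by the total value of the information, converges to a constant $\rho_K>1$ that does not depend on the loss distribution. Yet the value per subscriber of an unselected customer set grows as the square root of its market share, so a model based on shares alone predicts a stable monopoly. The proof combines chaos in disorder with a perturbation of the Parisi formula. We also show that the largest ratio over all networks with $n\ge K$ is $\Theta(1+\log(n/K))$. In dense networks with continuous positive definite path loss, the ratio tends to one, but the returns to scale vanish.
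\end{abstract}

\section{Introduction}

\subsection{Background}

Unlicensed devices reach vacant TV channels through geo-location databases. Regulators have certified several databases and left them to find their own revenue. Luo, Gao and Huang \cite{trade,hysim} proposed that a database sell information about interference, and in HySIM \cite{hysim} they combined this business with commissions on spectrum leases. Their information market has an unusual source of value. A database can predict the channels of its own subscribers, and of nobody else, so each sale improves the product. HySIM summarizes this effect by an increasing concave function $g$ of the market share, and closes by asking what happens when databases compete.

Earlier work on such a question falls into two classes: \emph{Market Share Models} and \emph{Coalition Models}.

The first class \cite{trade,hysim,gold} takes the value of information to depend on the fraction of users who subscribe, and studies the resulting price games. It does not record which users subscribe. An entrant who knows the propagation environment can, however, approach users who fit well together.

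The second class allows such selective entry. Faulhaber \cite{faulhaber} and Panzar and Willig \cite{panzar} showed that a natural monopoly may have no \emph{sustainable} prices, that is, no prices that cover its costs and deter entry. The shortfall is measured by the cost of stability, whose relative size can be of order $\sqrt n$ in a superadditive game with $n$ players \cite{bachrach}. Recent papers study instability in markets where datasets are sold or exchanged \cite{oligo,exchange}. There the good is data that already exists, while a white space database sells knowledge of actions that it induces.

We show that the two approaches give opposite answers on a typical network with independent interference losses. This matters for both the operator and the regulator. It decides whether the positive externality protects an incumbent, or whether the information business needs support from elsewhere, such as the spectrum side of a hybrid market.

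\subsection{Contributions}

We derive the value $v(S)$ that a database creates for each set $S$ of users from the pairwise interference losses. We assume throughout that losses are additive, reciprocal and equal on all channels, and that prices can be personal. The \emph{cost of stability} $\rho$ is the least total user payoff that deters all entrants, divided by the value of the whole market. The market can be sustained without a subsidy exactly when $\rho=1$.

\subsubsection{Random Networks (Section \ref{sec:random})}
For fixed $K\ge2$ and i.i.d.\ bounded, non-constant losses, the externality is $g(\eta)\propto\sqrt\eta$, where $\eta$ is the market share. Nevertheless, $\rho$ converges in probability to a universal constant $\rho_K>1$. Against any unsubsidized prices, an entrant and its customers can gain a constant fraction of the whole market value.

\subsubsection{Arbitrary Networks (Section \ref{sec:worst})}
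The largest possible $\rho$ is $\Theta(1+\log(n/K))$, with absolute constants for all $n\ge K\ge2$. Logarithmic growth occurs even when all losses lie within any fixed percentage of each other.

\subsubsection{Path-Loss Networks (Section \ref{sec:path})}
For fixed $K$, a bounded region and a continuous positive definite path loss, $\rho$ tends to one. In this case the value per subscriber saturates, so the externality disappears as well.

The results relate to earlier mathematics as follows.

\begin{itemize}
\item \emph{Main Novelty:} The value $v(S)$ is the surplus of a maximum $K$-cut. Its connection with spin glasses is known \cite{dms,sen}. Sharp sampling results for maximum cuts \cite{bender,bei} concern subsets drawn at random. Here the prices depend on the whole network, and the entrant's subset depends on both. We know of no earlier result on the core of this random game.

\item \emph{Solution Techniques:} We use Panchenko's formula for vector spin glasses \cite{panchenko} as a black box. For $K=2$, our spins are those of Ghatak and Sherrington \cite{gs}. We adapt Chatterjee's proof of chaos in disorder \cite{chatterjee} to the membership of a coalition. The main new step is a strict comparison between two Parisi functionals, uniform in the temperature.

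\item \emph{Worst-Case Bounds:} For $K=2$, our upper bound also follows, up to constants, from semidefinite rounding \cite{nrt,cw}. We give a direct proof that is uniform in $K$. Our lower bound borrows from \cite{nrt,ammn} the idea of approximating a ball by a polytope with few facets. Those lower bounds concern vector solutions, whereas ours must be attained by actual coalitions.
\end{itemize}

\section{System Model}

\subsection{Unlicensed User}

A set $N=\{1,\dots,n\}$ of users shares $K\ge2$ unlicensed channels, and each user occupies one. If $i$ and $j$ are on the same channel, they lose $w_{ij}=w_{ji}\ge0$ in total, half each. Losses are measured in money, add over pairs, and are not all zero. As in \cite{hysim}, a user with only the free basic service picks a channel uniformly at random, independently of all others.

This model isolates the part of the information in \cite{hysim} that produces the externality, namely the interference among subscribers. It differs from the appendix of \cite{hysim} in three ways. Utility is linear in interference, losses do not vary with the channel or with time, and TV interference is left out.

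\subsection{Geo-location Database}

Every database knows the matrix $w$. We impose no operating costs or computational limits. A \emph{plan} is a vector $\sigma\in\{0,1,\dots,K\}^n$, where $\sigma_i$ is the channel of subscriber $i$, and $\sigma_i=0$ if $i$ does not subscribe. Write $S(\sigma)=\{i:\sigma_i\ne0\}$.

Before it informs its subscribers, a database relabels the channels by a private uniform permutation. Two users who do not share a database therefore collide with probability $1/K$. When all others behave in this way, relabeling costs a database nothing.

Put $x_0=0$ and $x_k=\mathbf e_k-\mathbf 1/K\in\mathbb R^K$. For $k,l\ge1$ we have $\ip{x_k}{x_l}=\mathbf 1\{k=l\}-1/K$. The total gain of the subscribers over the basic service is thus
\begin{equation}\label{eq:V}
V(\sigma)=-\sum_{i<j}w_{ij}\ip{x_{\sigma_i}}{x_{\sigma_j}}.
\end{equation}
The \emph{information value} of a set $S$ is
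\[
v(S)=\max\{V(\sigma):S(\sigma)=S\}.
\]
It does not depend on how the other users are organized. A uniformly random assignment has mean value zero, so $v(S)\ge0$.

In an optimal plan, each subscriber is on a channel with the least interference from its fellow subscribers, since otherwise moving it would raise $V$. Hence subscribers who are shown these interference levels are willing to follow the plan, as in the advanced service of \cite{hysim}.

\subsection{Entry and Sustainability}

A \emph{configuration} consists of any number of databases with disjoint customer sets, a plan for each, and a price for each subscriber. Prices may be negative. Let $y_i$ be the gain of user $i$ minus its price, and write $y(S)=\sum_{i\in S}y_i$. The configuration is \emph{feasible with subsidy} $b\ge0$ if the prices sum to at least $-b$.

If $v(S)>y(S)$, an entrant can serve $S$, make each member strictly better off, and keep a positive profit.

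\begin{definition}[Sustainability]
A configuration is sustainable if $y(S)\ge v(S)$ for all $S\subseteq N$. The cost of stability is $\rho=F/v(N)$, where
\[
F=\min\{y(N):y(S)\ge v(S)\text{ for all }S\subseteq N\}.
\]
\end{definition}

Thus $\rho\ge1$, with equality exactly when the game $v$ has a nonempty core.

\begin{proposition}[Natural Monopoly]\label{prop:mono}
For disjoint $S$ and $S'$, we have $v(S\cup S')\ge v(S)+v(S')$. A sustainable configuration that is feasible with subsidy $b$ exists if and only if $b\ge(\rho-1)v(N)$.
\end{proposition}

\begin{proof}
Merge optimal plans for $S$ and $S'$ after permuting the channels of one at random. The cross terms in \eqref{eq:V} have mean zero, which proves the first claim. In particular $v(N)\ge\max w_{ij}/K>0$, and every configuration feasible with subsidy $b$ has $y(N)\le v(N)+b$. Conversely, one database with an optimal plan for $N$ can realize any such $y$ by its choice of prices.
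\end{proof}

In a hybrid market, $b$ can be commission income that is available to the incumbent but not to entrants.

The constraints for singletons give $y\ge0$. Averaging the constraints over a random set $\mathbf S$ therefore shows that
\begin{equation}\label{eq:cover}
\max_i\PP(i\in\mathbf S)\le p\quad\Longrightarrow\quad F\ge \E v(\mathbf S)/p .
\end{equation}

\section{Random Networks -- Network Externality and Market Instability}\label{sec:random}

In this section we study losses that are independent across pairs of users. We first identify the value of a well-chosen customer set. We then show that personal prices cannot defend against such sets, and that these sets are worth more per member than the whole market.

\begin{assumption}\label{as:iid}
The number $K\ge2$ is fixed and $n\to\infty$. The losses $w_{ij}$, $i<j$, are i.i.d.\ with a fixed bounded distribution on $[0,\infty)$, of mean $\mu$ and variance $\nu^2>0$.
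\end{assumption}

\subsection{Value of a Customer Set}

Put $\xi_{ij}=(\mu-w_{ij})/\nu$ and
\[
H(\sigma)=H_\xi(\sigma)=n^{-1/2}\sum_{i<j}\xi_{ij}\ip{x_{\sigma_i}}{x_{\sigma_j}}.
\]
Then \eqref{eq:V} becomes
\begin{equation}\label{eq:split}
V(\sigma)=\nu\sqrt n\,H(\sigma)-\frac\mu2\Big\|\sum_i x_{\sigma_i}\Big\|^2+\frac\mu2\sum_i\|x_{\sigma_i}\|^2 .
\end{equation}
Call a plan \emph{balanced} if all channels carry equally many subscribers. For such a plan the middle term vanishes, so $V\ge\nu\sqrt n\,H$. Let $\Sigma_s$ be the set of plans with exactly $\lfloor sn/K\rfloor$ subscribers on each channel. For random quantities, $o(1)$ denotes convergence to zero in probability.

\begin{lemma}[Limiting Values]\label{lem:value}
Under Assumption \ref{as:iid}, for each $s\in(0,1]$, the quantity $n^{-1}\max_{\Sigma_s}H$ converges in $L^2$ to a number $\psi(s)$ that depends only on $K$ and $s$. We have $\psi(1)>0$ and $\psi^*:=\sup_s\psi(s)/s<\infty$. Moreover,
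\[
v(N)=(\nu\psi(1)+o(1))n^{3/2},\quad F\le(\nu\psi^*+o(1))n^{3/2}.
\]
\end{lemma}

\subsection{Selective Entry}

An incumbent could defeat any single attractive coalition by favoring its members. The next lemma shows that there are enough attractive coalitions to cover the users almost evenly.

\begin{lemma}[Even Coverage]\label{lem:chaos}
Under Assumption \ref{as:iid}, fix $s\in(0,1)$ and $\delta>0$. With probability tending to one, the network admits a random set $\mathbf S$ such that
\[
\max_i\PP(i\in\mathbf S)\le s+\delta,\qquad \E v(\mathbf S)\ge\nu(\psi(s)-\delta)n^{3/2}.
\]
Here $\PP$ and $\E$ refer to $\mathbf S$, with $w$ fixed.
\end{lemma}

An entrant who leaves out some users loses economies of scale, but gains from choosing whom to leave out. The second effect wins for every number of channels.

\begin{lemma}[Gain from Selection]\label{lem:strict}
For every $K\ge2$ there is $s\in(0,1)$ with $\psi(s)>s\,\psi(1)$.
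\end{lemma}

The three lemmas are proved in the Appendix.

\subsection{Market Instability}

\begin{theorem}[Unsustainability]\label{thm:random}
Under Assumption \ref{as:iid}, there are constants $\rho_K\in(1,\infty)$ and $c_K>0$, depending only on $K$, such that the following hold.
\begin{itemize}
\item[(a)] If $S_n$ is fixed before the losses are drawn and $|S_n|/n\to\eta\in(0,1]$, then
\[
v(S_n)/|S_n|=(\nu\psi(1)+o(1))\sqrt{\eta n}.
\]
\item[(b)] The cost of stability converges in probability to $\rho_K$.
\item[(c)] With probability tending to one, for every $y\ge0$ with $y(N)\le v(N)$ there is a set $S$ with
\[
v(S)-y(S)\ge c_K\,v(N).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Part (a) is Lemma \ref{lem:value} applied to the network on $S_n$.

By Lemma \ref{lem:chaos} and \eqref{eq:cover}, $F\ge(\nu\psi(s)/s-o(1))n^{3/2}$ for every $s<1$. The same holds for $s=1$ because $F\ge v(N)$. With Lemma \ref{lem:value}, this gives $\rho\to\rho_K:=\psi^*/\psi(1)$. Lemma \ref{lem:strict} gives $\rho_K>1$, which proves (b).

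For (c), take $s$ from Lemma \ref{lem:strict} and $\mathbf S$ from Lemma \ref{lem:chaos}. For all the vectors $y$ in question,
\[
\E[v(\mathbf S)-y(\mathbf S)]\ge\Big(\frac{\psi(s)-\delta}{\psi(1)}-s-\delta-o(1)\Big)v(N).
\]
Set $c_K=(\psi(s)/\psi(1)-s)/2$ and take $\delta$ small.
\end{proof}

Part (a) yields an increasing concave externality of the kind assumed in \cite{hysim}. If value depended only on market share, a share $\eta$ would be worth $\eta^{3/2}v(N)\le\eta\,v(N)$, and an equal division would be sustainable. Parts (b) and (c) show that this prediction fails by a constant factor. Entry remains profitable even if it carries a fixed cost of $o(n^{3/2})$.

\section{Arbitrary Networks -- Worst-Case Cost of Stability}\label{sec:worst}

In this section $w$ is arbitrary, and $K$ may grow with $n$.

\subsection{Upper Bound}

Let $B=\sum_{i<j}w_{ij}/K$ be the total loss under the basic service. Let $\alpha=v(N)/B\in(0,1]$ be the fraction of it that one database can remove.

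\begin{proposition}[Sufficient Subsidy]\label{prop:upper}
Every network satisfies $\rho\le1+e^2\lceil\ln(2/\alpha)\rceil$.
\end{proposition}

\begin{proof}
By linear programming duality, $F=\sum_S\lambda_Sv(S)$ for some $\lambda\ge0$ with $\sum_{S\ni i}\lambda_S\le1$ for all $i$. Let $\sigma^S$ be an optimal plan for $S$, and put
\[
m_{ij}=-\sum_{S\ni i,j}\lambda_S\ip{x_{\sigma^S_i}}{x_{\sigma^S_j}}.
\]
Then $m_{ij}\le1/K$ and $\sum_{i<j}w_{ij}m_{ij}=F$.

Let $T=\lceil\ln(2/\alpha)\rceil$ and $\tau=T/e^2$. Independently for each $S$, take a Poisson$(\tau\lambda_S)$ number of copies of $\sigma^S$. Permute the channels of each copy independently and uniformly. Let $D_i$ count the copies that contain $i$. If $D_i\le T$, user $i$ follows each of them with probability $1/T$. In all remaining cases it picks a uniform channel. Given the copies, users make these choices independently.

The expected inner product for a pair is zero unless both users follow the same copy. A Poisson variable $Y$ of mean $a$ satisfies $\E[Yf(Y)]=a\E f(Y+1)$. Hence the expected value of the resulting plan is
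\[
\frac\tau{T^2}\sum_{i<j}w_{ij}m_{ij}(1-q_{ij}),
\]
where $q_{ij}=\PP(\max\{D_i,D_j\}\ge T)\le2(e\tau/T)^T=2e^{-T}$. It follows that
\[
e^2T\,v(N)\ge F-2e^{-T}B\ge F-v(N).\qedhere
\]
\end{proof}

\subsection{Lower Bound}

We need many overlapping coalitions that cannot be served well at the same time. They will be the columns of the following matrix, which is constructed in the Appendix.

\begin{lemma}[Sparse Matrix]\label{lem:matrix}
For each integer $t\ge2$ there is a matrix $X\in\{0,\pm1\}^{L\times t^2}$ with $L\le2e^{9t}$ such that each row has at most $16t$ nonzero entries, each column sums to zero, and $\min_r(Xh)_r\le-\|h\|/4$ for all $h\in\mathbb R^{t^2}$.
\end{lemma}

\begin{proposition}[Necessary Subsidy]\label{prop:lower}
Let $0<\varepsilon\le1$, and let $t\ge2$ be an integer with $\varepsilon n/K\ge20e^{18t}$. Some network with all $w_{ij}\in[1-\varepsilon,1+\varepsilon]$ has $\rho\ge t/1536$.
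\end{proposition}

\begin{proof}
For $z\in\mathbb R^L$, define
\[
q(z)=\max_h\big(\|h\|^2-32\|z-Xh\|^2\big).
\]
Since $\|Xh\|\ge\|h\|/4$, the objective is strictly concave in $h$. Thus $q(z)=z^\top Az$ for a symmetric matrix $A$. If all entries of $z$ are at least $-1$, then $\|z-Xh\|\ge(\|h\|/4-1)_+$, and so
\begin{equation}\label{eq:q}
q(z)\le\max_{u\ge0}\big(u^2-2(u-4)_+^2\big)=32 .
\end{equation}
This applies to unit vectors, and $h=0$ gives $q(z)\ge-32\|z\|^2$. Hence $|A_{rr'}|\le32$. Also $q(\pm X\mathbf e_c)\ge1$ for each column $c$.

Let $M=\lfloor n/(KL)\rfloor$. The hypothesis gives $M\ge4L/\varepsilon$. Form $L$ clusters of $KM$ users. For users in clusters $r$ and $r'$, possibly equal, put $w_{ij}=1-\varepsilon A_{rr'}/32$. If either user is in no cluster, put $w_{ij}=1$. Define $w_{ii}$ by the same rule for the following calculation.

Given a plan, let $Mz_k(r)$ be the $k$th coordinate of the sum of $x_{\sigma_i}$ over cluster $r$. Then $z_k(r)\ge-1$, and
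\[
2V=\sum_iw_{ii}\|x_{\sigma_i}\|^2-\Big\|\sum_ix_{\sigma_i}\Big\|^2+\frac{\varepsilon M^2}{32}\sum_{k=1}^Kq(z_k).
\]
The first term lies in $[0,2n]$, and $2n\le4KLM\le\varepsilon KM^2$. By \eqref{eq:q}, $v(N)\le\varepsilon KM^2$.

Choose $a_1,\dots,a_K\in\{0,\pm1\}$ with sum zero and with at least $2K/3$ nonzero entries. Let $S_c$ be the union of the clusters $r$ with $X_{rc}\ne0$. In each of these clusters, put $M(1+a_kX_{rc})$ users on channel $k$. This plan has $z_k=a_kX\mathbf e_c$, and it is balanced because the column sums to zero. Hence $v(S_c)\ge\varepsilon KM^2/96$. For a uniform column $c$, each user lies in $S_c$ with probability at most $16/t$. Now apply \eqref{eq:cover}.
\end{proof}

\begin{theorem}[Worst Case]\label{thm:worst}
For all $n\ge K\ge2$, the supremum of $\rho$ over networks with $n$ users and $K$ channels is $\Theta(1+\ln(n/K))$, with absolute constants.
\end{theorem}

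\begin{proof}
Choose $\lfloor n/K\rfloor$ disjoint groups of $K$ users at random, and give distinct channels within each group. A pair shares a group with probability at least $K/(4n)$. Proposition \ref{prop:mono} then gives $\alpha\ge K/(4n)$, and Proposition \ref{prop:upper} gives the upper bound. For the lower bound, apply Proposition \ref{prop:lower} with $\varepsilon=1$ and the largest admissible $t$. If there is none, then $n/K$ is bounded by an absolute constant and $\rho\ge1$ suffices.
\end{proof}

\section{Path-Loss Networks -- Asymptotic Stability}\label{sec:path}

We finally consider losses determined by location alone. Let $\ell\ge0$ be a continuous, even, positive definite function on $\mathbb R^2$ with $\ell(0)>0$. An example is $\ell(p)=(1+\|p\|^2)^{-a/2}$ with $a>0$, which is a mixture of Gaussians.

\begin{proposition}[Saturation]\label{prop:path}
Fix $K$, $\ell$ and a bounded region. Let $w_{ij}=\ell(p_i-p_j)$ for arbitrary locations $p_i$ in the region, and put $\kappa=\ell(0)(1-1/K)/2$. Uniformly in $S$ and in the locations,
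\[
\kappa|S|-o(n)\le v(S)\le\kappa|S|.
\]
In particular, $\rho\to1$.
\end{proposition}

\begin{proof}
We have $2V(\sigma)=2\kappa|S(\sigma)|-\sum_{i,j}\ell(p_i-p_j)\ip{x_{\sigma_i}}{x_{\sigma_j}}$, and the last sum is nonnegative. This gives the upper bound and $F\le\kappa n$.

Given $\delta>0$, partition the region into finitely many cells within which $w_{ij}\ge(1-\delta)\ell(0)$. Split the members of $S$ in each cell into groups of $K$, leaving fewer than $K$ per cell. With distinct channels, each group has value at least $(1-\delta)\kappa K$. Proposition \ref{prop:mono} gives the lower bound.
\end{proof}

Here any fixed number of databases can divide the users and lose only $o(n)$ in value. The market is nearly stable, but a larger share brings almost no advantage.

\section{Conclusion}

With additive, reciprocal losses that are equal on all channels, the white space information market is a natural monopoly. With fixed $K$ and i.i.d.\ bounded, non-constant losses, a large market has strong returns to scale and still cannot be sustained against selective entry. The subsidy that it needs is asymptotically a universal multiple of its value. Over all networks, the multiple grows at most logarithmically in the number of users per channel, and this growth is attained.

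Our proof of $\rho_K>1$ gives no useful numerical estimate, and the gap may be very small for large $K$. Its size remains open. So do the cases of frequency-selective losses, nonlinear rates, and entrants with limited computing power.

\appendix

\subsection{Preliminaries}

In Appendices A--D, Assumption \ref{as:iid} holds. Constants $C$ and implied constants may depend on $K$, the loss distribution, $\beta$ and $s$. Matrix norms are Frobenius norms unless marked otherwise.

\emph{Fact 1 (Continuity).} View $\xi$ as a symmetric matrix with zero diagonal. For bounded or Gaussian entries, $\|\xi\|_{\rm op}\le C\sqrt n$ in expectation and with probability tending to one \cite[Sec.~4.4]{vershynin}. On this event, $|H(\sigma)|\le C|S(\sigma)|$. Also $|H(\sigma)-H(\tau)|\le C\sqrt{nd}$ whenever $\sigma$ and $\tau$ differ in at most $d$ coordinates.

\emph{Fact 2 (Concentration and Universality).} For any nonempty set $A$ of plans, $\max_AH$ and $\ln\sum_Ae^{\beta H}$ have variance $O(n)$, by the Efron--Stein inequality. The mean of the latter changes by $O(\sqrt n)$ if the $\xi_{ij}$ are replaced by standard Gaussians. Indeed, replace them one at a time as in \cite{carmona}: the first two moments agree, and third derivatives are $O(n^{-3/2})$.

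The same holds for sums over pairs of plans with energy $H_\xi(\sigma)+H_{\xi'}(\tau)$. Here the pairs $(\xi_{ij},\xi'_{ij})$ are independent, and are replaced by Gaussian pairs with the same covariance.

\emph{Fact 3 (Covariance).} Let $R(\sigma,\tau)=n^{-1}\sum_ix_{\sigma_i}x_{\tau_i}^\top$ and $c(\sigma,\tau)=\E H(\sigma)H(\tau)$. Expanding gives
\[
c(\sigma,\tau)=\frac n2\|R\|^2-\frac1{2n}\sum_i\|x_{\sigma_i}\|^2\|x_{\tau_i}\|^2 ,
\]
so $-1/2\le c(\sigma,\tau)\le n\|R\|^2/2$.

\emph{Fact 4 (Parisi Formula).} Let $\Pi$ be the orthogonal projection of $\mathbb R^K$ onto $\mathbf 1^\perp$, and let $Q=\Pi/K$. A \emph{parameter} consists of an integer $r\ge1$, sequences
\[
0\le\zeta_0\le\dots\le\zeta_{r-1}\le\beta,\qquad 0=\gamma_0\preceq\dots\preceq\gamma_r=Q
\]
of numbers and symmetric matrices, and real numbers $\lambda_0,\dots,\lambda_K$. If $K=2$, we require $\lambda_1=\lambda_2$.

Let $\Delta_l=\gamma_{l+1}-\gamma_l$, and let $Z_l\sim\mathcal N(0,\Delta_l)$ be independent. Define
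\[
\mathcal T_lf(z)=\zeta_l^{-1}\ln\E e^{\zeta_lf(z+Z_l)},
\]
which is read as $\E f(z+Z_l)$ if $\zeta_l=0$. Put
\begin{align*}
U_r(z)&=\beta^{-1}\ln\textstyle\sum_{k=1}^Ke^{\beta(z_k+\lambda_k)},&U_l&=\mathcal T_lU_{l+1},\\
U'_r(z)&=\beta^{-1}\ln\big(e^{\beta\lambda_0}+e^{\beta U_r(z)}\big),&U'_l&=\mathcal T_lU'_{l+1}.
\end{align*}
Write $\bar\lambda=K^{-1}\sum_{k\ge1}\lambda_k$ and
\[
\Gamma_j=\frac14\sum_{l<j}\zeta_l\big(\|\gamma_{l+1}\|^2-\|\gamma_l\|^2\big)\ge0 .
\]
Finally, for $0<s<1$, define
\begin{align*}
\mathcal P_1&=U_0(0)-(\bar\lambda+\Gamma_r),\\
\mathcal P_s&=U'_0(0)-s(\bar\lambda+\Gamma_r)-(1-s)\lambda_0 .
\end{align*}
Both are unchanged if a constant is added to all of $\lambda_0,\dots,\lambda_K$. For every $s\in(0,1]$ and $\beta>0$,
\begin{equation}\label{eq:parisi}
\Phi_\beta(s):=\lim_{n\to\infty}\frac1{\beta n}\E\ln\sum_{\sigma\in\Sigma_s}e^{\beta H(\sigma)/\sqrt s}=\inf\mathcal P_s ,
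\end{equation}
where the infimum is over all parameters.

This is Panchenko's formula with constrained self-overlap \cite[Thm.~2]{panchenko}. We apply it to the pure 2-spin model with coefficient $\beta/\sqrt{2s}$ and self-overlap $sQ$. The spins are $x_1,\dots,x_K$, together with $x_0$ if $s<1$. We have divided by $\beta$, and written his matrices as $s\gamma_l$ and his exponents as $\zeta_l/\beta$. The diagonal terms of his Hamiltonian contribute $O(\sqrt n)$.

His statement is for Gaussian disorder, with $R(\sigma,\sigma)$ restricted to a neighborhood of $sQ$ that shrinks after $n\to\infty$. It gives \eqref{eq:parisi} as follows. For $K\ge3$ the matrices $x_kx_k^\top$ are linearly independent. The restriction therefore fixes the fraction of users on each channel, and his quadratic Lagrange terms give arbitrary $\lambda_1,\dots,\lambda_K$. For $K=2$ it fixes only the fraction of subscribers, and gives $\lambda_1=\lambda_2$. In that case reversing any one spin is a symmetry of the Gaussian model, so the Gibbs measure concentrates on nearly balanced plans. In both cases, changing a vanishing fraction of the coordinates gives a plan in $\Sigma_s$. This map is $e^{o(n)}$-to-one and changes $H$ by $o(n)$, by Fact 1. Fact 2 removes the Gaussian assumption.

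\subsection{Proof of Lemma \ref{lem:value}}

The logarithm of the sum in \eqref{eq:parisi} exceeds its largest exponent by at most $n\ln(K+1)$. Hence $n^{-1}\E\max_{\Sigma_s}H$ converges to
\[
\psi(s)=\sqrt s\lim_{\beta\to\infty}\Phi_\beta(s),
\]
and $0\le\Phi_\beta(1)-\psi(1)\le\beta^{-1}\ln(K+1)$. Fact 2 gives convergence in $L^2$. Fact 1 gives $\psi(s)\le Cs$. It also makes the convergence in probability uniform in $s$, because one passes from $\Sigma_s$ to $\Sigma_{s'}$ by changing at most $|s-s'|n+K$ coordinates.

To see that $\psi(1)>0$, take Gaussian disorder. Fix a balanced assignment of about half the users, and split the others into $K$-tuples, discarding fewer than $K$. Give each tuple the bijection to the channels that maximizes its interaction with the fixed half. Each tuple contributes at least a positive constant to $\E H$, and all remaining terms have mean zero.

Let $\sigma$ be optimal for a set $S$ of size $m$. Since $V(\sigma)\ge0$ and $\mu>0$, Fact 1 and \eqref{eq:split} give $\|\sum_ix_{\sigma_i}\|=O(n^{3/4})$. Each channel therefore carries $m/K+O(n^{3/4})$ subscribers. Rebalancing and using Fact 1, we obtain
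\[
v(S)\le\nu n^{3/2}\big(\psi(m/n)+o(1)\big)
\]
uniformly in $S$. Plans in $\Sigma_1$ and superadditivity give the matching lower bound for $v(N)$. For any fixed $\delta>0$ and all $m\ge\delta n$, we also get $v(S)/m\le(\nu\psi^*+o(1))\sqrt n$.

There are at most $(eKn/m)^m$ plans with $m$ subscribers. Hoeffding's inequality and a union bound show that, with probability tending to one, all of them satisfy
\[
H(\sigma)/m\le C\sqrt{(m/n)\ln(eKn/m)}
\]
for all $m\ge1$. For small $\delta$, this and \eqref{eq:split} give $v(S)/m\le\nu\psi^*\sqrt n$ whenever $m<\delta n$ and $n$ is large. So the equal payoffs $y_i=(\nu\psi^*+o(1))\sqrt n$ satisfy every constraint. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:chaos}}

Fix $\beta\ge1$. Let $G_\xi$ be the probability measure on $\Sigma_s$ proportional to $e^{\beta H_\xi}$, with normalizing constant $\mathcal Z_\xi$. Put $p_i(\xi)=G_\xi(\sigma_i\ne0)$. Obtain $\xi^u$ from $\xi$ by independently keeping each entry with probability $u$ and resampling it otherwise. The orthogonal decomposition of functions on a product space \cite[Ch.~8]{odonnell} gives
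\begin{equation}\label{eq:chi}
\chi_n(u):=\frac1n\sum_i\operatorname{Cov}\big(p_i(\xi),p_i(\xi^u)\big)=\sum_{k\ge1}c_{n,k}u^k,
\end{equation}
with $c_{n,k}\ge0$ and $\sum_kc_{n,k}\le1$.

\subsubsection{Small Correlation}
Let $u_0=\beta^{-2}(K+1)^{-2}$. We show that $\chi_n(u_0)\to0$.

For $\sigma,\tau\in\Sigma_s$ and $0\le k,l\le K$, let $J_{kl}$ be the fraction of users with $(\sigma_i,\tau_i)=(k,l)$. Let $J^0$ be the product of the marginals of $J$, which are fixed. The matrix $R(\sigma,\tau)$ is obtained by deleting row and column $0$ of $J$ and multiplying by $\Pi$ on both sides. This operation sends $J^0$ to zero. Hence $\|R\|\le\|J-J^0\|$.

Fix $a>0$, and let $A$ be the set of pairs with $a\le\|J-J^0\|^2\le2a$. When $A$ is nonempty, put
\[
\Psi(u)=\E\ln\sum_{(\sigma,\tau)\in A}e^{\beta H_\xi(\sigma)+\beta H_{\xi^u}(\tau)} .
\]
The law of $\xi$ is invariant under permutations of the users. So at $u=0$, after averaging over the disorder, the two Gibbs samples are independent and uniform on $\Sigma_s$. Jensen's inequality and Hoeffding's bound for sampling without replacement give
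\[
\Psi(0)-2\E\ln\mathcal Z_\xi\le-\frac{2an}{(K+1)^2}+O(1).
\]

For Gaussian disorder with correlation $u$, integration by parts gives
\[
\Psi'(u)=\beta^2\E\big[c(\sigma^1,\tau^1)-c(\sigma^1,\tau^2)\big].
\]
Here $(\sigma^1,\tau^1)$ and $(\sigma^2,\tau^2)$ are independent Gibbs samples from $A$. By Fact 3, the derivative is at most $\beta^2(an+1/2)$. Returning to the original disorder by Fact 2,
\[
\Psi(u_0)-2\E\ln\mathcal Z_\xi\le-\frac{an}{(K+1)^2}+O(\sqrt n).
\]
The logarithms involved have variance $O(n)$. Therefore $(G_\xi\otimes G_{\xi^{u_0}})(A)\to0$ in probability.

Finitely many sets of this form cover $\{\|J-J^0\|^2\ge a\}$, and $a$ is arbitrary. Thus $\E\|J-J^0\|\to0$ for these samples. Since $\chi_n(u_0)=\E[J_{00}-J^0_{00}]$, the claim follows.

\subsubsection{Any Correlation Below One}
For $u<1$ and any positive integer $k$, \eqref{eq:chi} gives
\[
\chi_n(u)\le u_0^{-k}\chi_n(u_0)+u^k .
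\]
Hence $\chi_n(u)\to0$.

\subsubsection{The Random Coalition}
Fix $u\in(0,1)$. Given $\xi$, draw $\xi^u$ and then draw $\sigma$ from $G_{\xi^u}$. The inclusion probabilities $\bar p_i=\PP(\sigma_i\ne0\mid\xi)$ have mean at most $s$. Their average variance is $\chi_n(u^2)$, which tends to zero. By Chebyshev's inequality, the set $I=\{i:\bar p_i>s+\delta\}$ has size $o(n)$.

The mean energy under a Gibbs measure on $\Sigma_s$ is within $n\ln(K+1)/\beta$ of the maximum. Also $\E[\xi\mid\xi^u]=u\xi^u$. Consequently,
\begin{multline*}
n^{-1}\E\big[\max\nolimits_{\Sigma_s}H_\xi-H_\xi(\sigma)\big]\\
\le(1-u)\psi(s)+\beta^{-1}\ln(K+1)+o(1).
\end{multline*}
Given $\delta'>0$, choose $\beta$ and $u$ so that the first two terms sum to at most $\delta\delta'/3$. By Markov's inequality and Lemma \ref{lem:value}, with probability at least $1-\delta'-o(1)$,
\[
\E[H_\xi(\sigma)\mid\xi]\ge(\psi(s)-\delta/2)n .
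\]

Delete the users of $I$ from $\sigma$, and delete further users to restore balance. At most $K|I|$ users are deleted, so $H_\xi$ changes by $o(n)$, by Fact 1. Let $\mathbf S$ be the remaining subscribers. Every inclusion probability is at most $s+\delta$, and \eqref{eq:split} gives the required value. Since $\delta'$ is arbitrary, such a random set exists with probability tending to one. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:strict}}

Fix $m\ge48K^2$ so large that $(1+5\ln K)/m\le\psi(1)/4$. Let $\beta\ge m$, and write $P=\Phi_\beta(1)$, so that $0<P\le\psi(1)+1$. We will find $\varepsilon\in(0,1/2]$, depending only on $K$ and $m$, such that every parameter satisfies
\begin{equation}\label{eq:goal}
\mathcal P_s\ge P-\varepsilon\psi(1)/4,\qquad s=1-\varepsilon .
\end{equation}
Taking the infimum and letting $\beta\to\infty$ then gives $\psi(s)/\sqrt s\ge(1-\varepsilon/4)\psi(1)$. Therefore
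\[
\psi(s)/s\ge(1-\varepsilon/4)(1+\varepsilon/2)\psi(1)>\psi(1),
\]
which is the lemma.

Fix a parameter. The operators $\mathcal T_l$ are monotone and commute with the addition of constants. Thus $U'_l\ge\max\{U_l,\lambda_0\}$ for all $l$. In particular, $U_0'(0)\ge sU_0(0)+\varepsilon\lambda_0$, so $\mathcal P_s\ge s\mathcal P_1$. We will take $\varepsilon\le1/(\psi(1)+2)$. Then \eqref{eq:goal} holds whenever $\mathcal P_1>P+1$, and we may assume that
\begin{equation}\label{eq:near}
P\le\mathcal P_1\le P+1 .
\end{equation}

\subsubsection{Rewriting the Functional}
For $0\le j\le r$ and $1\le k\le K$, define
\begin{align*}
b^j_k&=\lambda_k+\tfrac12\textstyle\sum_{l\ge j}\zeta_l(\Delta_l)_{kk},\\
d_l&=\tfrac14\big(\|Q-\gamma_l\|^2-\|Q-\gamma_{l+1}\|^2\big)\ge0,\\
D_j&=\textstyle\sum_{l\ge j}\zeta_ld_l .
\end{align*}
Let $\bar b^j$ be the average of the $b_k^j$. Each $\Delta_l$ is supported on $\mathbf 1^\perp$, so $\ip Q{\Delta_l}=\operatorname{tr}\Delta_l/K$. Expanding $d_l$ gives
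\begin{equation}\label{eq:id}
\bar\lambda+\Gamma_r=\bar b^j+\Gamma_j-D_j .
\end{equation}

The operator $\mathcal T_l$ adds $\zeta_l(\Delta_l)_{kk}/2$ to the function $z\mapsto z_k$. By monotonicity,
\begin{equation}\label{eq:low}
U_j(z)\ge\max_k(z_k+b^j_k).
\end{equation}
Conversely, suppose that $0<m'\le\beta$ and $\zeta_l\ge m'$ for all $l\ge j$. We have $e^{m'U_l(z)}=\|e^{m'U_{l+1}(z+Z_l)}\|_{L^{\zeta_l/m'}}$. Minkowski's inequality and downward induction from $r$ give $e^{m'U_j(z)}\le\sum_ke^{m'(z_k+b^j_k)}$. Hence
\begin{equation}\label{eq:up}
U_j(z)\le\max_k(z_k+b^j_k)+(\ln K)/m' .
\end{equation}

\subsubsection{Levels with Large Exponents}
From now on, let $j$ be the first index with $\zeta_j>m$. Let $h\le j$ be the first with $\zeta_h>m/2$. Either index is $r$ if there is no such level.

Form a new parameter by lowering $\zeta_l$ to $m/2$ for all $l\ge h$, and adjusting $\lambda_1,\dots,\lambda_K$ so that $b^h$ is unchanged. For $K=2$ this preserves $\lambda_1=\lambda_2$, since $(\Delta_l)_{11}=(\Delta_l)_{22}$. By \eqref{eq:low} and \eqref{eq:up}, $U_h$ rises by at most $(2\ln K)/m$, and hence so does $U_0$. Meanwhile $\Gamma_h$ is unchanged and $D_h$ falls by at least $D_j/2$. The new value of $\mathcal P_1$ is still at least $P$. Using \eqref{eq:id} at index $h$, we conclude that
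\begin{equation}\label{eq:D}
D_j\le2(\mathcal P_1-P)+(4\ln K)/m\le3 .
\end{equation}
Since $D_j\ge m\|Q-\gamma_j\|^2/4$ and $m\ge48K^2$, it follows that
\begin{equation}\label{eq:nondeg}
Q/2\preceq\gamma_j\preceq Q .
\end{equation}

Shift all of $\lambda_0,\dots,\lambda_K$ so that $\bar b^j=0$. By \eqref{eq:id} and \eqref{eq:low} at index $0$, we have $\max_kb^0_k-\bar b^0\le\mathcal P_1$. Also $0\le b^0_k-b^j_k\le m/2$. Hence \eqref{eq:near} gives
\[
\max_kb^j_k\le\psi(1)+2+m/2 .
\]
Thus $b^j$ lies in a bounded subset of $\mathbf 1^\perp$ that depends only on $K$ and $m$.

\subsubsection{Levels with Small Exponents}
Let $Z=\sum_{l<j}Z_l\sim\mathcal N(0,\gamma_j)$, and consider the event
\[
\mathcal E=\{\|Z+b^j\|_\infty\le1/m\}.
\]
By \eqref{eq:nondeg} and the bound on $b^j$, we have $\PP(\mathcal E)\ge p_0$ for some $p_0=p_0(K,m)>0$. On $\mathcal E$, \eqref{eq:up} gives $U_j(Z)\le\theta:=(1+\ln K)/m$.

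Put $Y_l=U_l(Z_0+\dots+Z_{l-1})$ and
\[
W=\prod_{l<j}e^{\zeta_l(Y_{l+1}-Y_l)} .
\]
Each factor has conditional mean one given the earlier Gaussians, so $\E W=1$. Every $U_l$ is 1-Lipschitz. The Gaussian bound on the moment generating function of a Lipschitz function therefore gives
\[
Y_l-\E[Y_{l+1}\mid Z_0,\dots,Z_{l-1}]\le\zeta_l\operatorname{tr}\Delta_l/2 .
\]
As $\zeta_l\le m$ for $l<j$ and $\operatorname{tr}Q\le1$, we get $\E\ln(1/W)\le m^2/2$. This is the relative entropy of $\PP$ with respect to the tilted measure $W\,d\PP$. Applying the data processing inequality to $\mathcal E$ yields
\[
\PP(\mathcal E)\ln\frac1{\E[W\mathbf 1_{\mathcal E}]}\le\frac{m^2}2+\ln2 .
\]
Hence $\E[W\mathbf 1_{\mathcal E}]\ge p:=\exp(-(m^2/2+1)/p_0)$.

Jensen's inequality at level $l$ gives
\begin{multline*}
(U'_l-U_l)(z)\\
\ge\E\big[e^{\zeta_l(U_{l+1}(z+Z_l)-U_l(z))}(U'_{l+1}-U_{l+1})(z+Z_l)\big].
\end{multline*}
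Iterate this for $l<j$, and use $U'_j-U_j\ge(\lambda_0-U_j)_+$. We obtain
\begin{equation}\label{eq:gain}
U'_0(0)-U_0(0)\ge p\,(\lambda_0-\theta)_+ .
\end{equation}

\subsubsection{Comparison}
Take $\varepsilon=\min\{p,1/(\psi(1)+2)\}$. By \eqref{eq:id}, $\bar\lambda+\Gamma_r\ge-D_j$. With \eqref{eq:gain},
\begin{align*}
\mathcal P_s-\mathcal P_1&=U'_0(0)-U_0(0)-\varepsilon\lambda_0+\varepsilon(\bar\lambda+\Gamma_r)\\
&\ge p(\lambda_0-\theta)_+-\varepsilon\lambda_0-\varepsilon D_j\\
&\ge-\varepsilon(\theta+D_j).
\end{align*}
Substituting the first inequality of \eqref{eq:D},
\[
\mathcal P_s-P\ge(1-2\varepsilon)(\mathcal P_1-P)-\varepsilon\,\frac{1+5\ln K}m .
\]
The first term is nonnegative, so \eqref{eq:goal} follows. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:matrix}}

Let $\pi$ be the law of a row $a\in\{0,\pm1\}^{t^2}$ with independent entries, each equal to $1$ and to $-1$ with probability $1/(2t)$. For a unit vector $h$, call a row \emph{good} if it has at most $16t$ nonzero entries and $\ip ah\ge1/2$.

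Under a second product law $\pi'$, let $a_c=\operatorname{sign}(h_c)$ with probability $|h_c|$, and $a_c=0$ otherwise. Then $\ip ah$ is nonnegative, with mean $1$ and second moment at most $2$. By the Paley--Zygmund inequality, it is at least $1/2$ with probability at least $1/8$. The expected number of nonzero entries is $\|h\|_1\le t$. Markov's inequality now gives $\pi'(\text{good})\ge1/16$. Moreover,
\[
\sum_a\frac{\pi'(a)^2}{\pi(a)}=\prod_c\Big(\frac{(1-|h_c|)^2}{1-1/t}+2th_c^2\Big)\le e^{4t}.
\]
By Cauchy--Schwarz, $\pi(\text{good})\ge e^{-4t}/256$.

The unit sphere has a $1/(16\sqrt t)$-net of size at most $(1+32\sqrt t)^{t^2}\le e^{2t^3}$. Draw $\lfloor e^{9t}\rfloor$ independent rows from $\pi$. Since $\lfloor e^{9t}\rfloor e^{-4t}/256>2t^3$, with positive probability every point of the net has a good row. Fix such an outcome, and discard the rows with more than $16t$ nonzero entries.

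The remaining rows have norm at most $4\sqrt t$. So every unit vector $h$ has a row with $\ip ah\ge1/4$. Adjoining the negative of each row gives the required matrix. \hfill$\square$

\end{document}
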